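# Acceleration of the LMS Algorithm by Nested Momentum for Stationary Ergodic Signals

Claude

*Autonomous unpublished manuscript*

**Abstract.** We show that momentum can accelerate least mean square (LMS) adaptation for signals that are only stationary, ergodic and square integrable. The input covariance is assumed non-singular, with known spectral bounds of ratio $\kappa$. Our method nests heavy-ball recursions and repeats any inner recursion that fails a residual test. For every $\varepsilon>0$, with any prescribed probability, it reduces the initial error by a factor $\alpha$ in $O_\varepsilon(N\kappa^{1/2+\varepsilon}\lceil\log(1/\alpha)\rceil)$ samples, up to an explicit noise term. Here $N$ is a window length at which the mean relative error of the empirical covariance is below a threshold depending only on $\varepsilon$ and the confidence. Storage and work per sample are linear in the dimension, up to logarithmic factors. If the gradient noise satisfies a variance bound and a central limit theorem, the limiting covariance is that of windowed least squares. We also show that, at a fixed threshold and with unrestricted dimension, no single-pass gradient method attains $\varepsilon=0$.

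## 1. Introduction

The LMS algorithm is the standard stochastic gradient method of adaptive filtering. Its steps are cheap, but its convergence time is proportional to the condition number $\kappa$ of the input covariance. For deterministic quadratic problems, the momentum term of B. T. Polyak (1964) reduces $\kappa$ to $\sqrt\kappa$. It is natural to ask whether this gain survives for the dependent signals met in filtering.

K. Yuan, B. Ying and A. H. Sayed (2016) found that, for small gains, momentum amounts to a change of step-size. L. Gerencsér, B. Cs. Csáji and S. Sabanis (2018) treated stationary, ergodic and mixing signals, and obtained a trade-off between the convergence rate and the asymptotic covariance. Even with independent data, a single heavy-ball term need not accelerate unless the batches are large (Kidambi et al., 2018; Morwani et al., 2026).

Other forms of momentum do accelerate for independent data (Jain et al., 2018; Yarotsky, 2025). For Markovian data, Bresler et al. (2020) analyzed non-accelerated least squares methods, and Beznosikov et al. (2023) obtained acceleration for uniformly geometrically ergodic chains. Jin, Zheng and Guo (2026) proved stability and tracking bounds for Momentum LMS under a conditional excitation condition. We know of no acceleration result for streaming least squares that requires only ergodicity.

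The difficulty is that an ergodic signal may contain atypical stretches of every length, and an accelerated recursion can diverge along each of them. Our results are as follows.

- We give a solver that works for every deterministic sequence of covariance estimates whose relative error is small *on average*. The tolerated error does not depend on $\kappa$ or the dimension (Theorem 1).
- We deduce the exponent $1/2+\varepsilon$ for all stationary, ergodic, square integrable signals with known spectral bounds. Neither a mixing rate nor bounded regressors are needed (Theorem 2).
- Under a variance bound and a central limit theorem for the gradient noise, we obtain the least squares covariance in the limit (Theorem 3).
- We prove that a positive $\varepsilon$ is unavoidable in dimension-free bounds of this form for single-pass gradient methods (Theorem 4).

Several ingredients are known. Recursive polynomial preconditioning goes back to Axelsson and Vassilevski (1989); see also Spielman and Teng (2014) and, for chains of regularized matrices, Dereziński and Sidford (2025). Inexact inner solves were studied by Golub and Overton (1988), and acceleration through regularized subproblems by Lin, Mairal and Harchaoui (2015). Redoing work after a failed check is an idea from interactive coding (Schulman, 1992). Our outer loop is related to that of Frostig et al. (2015). The main new step is a test that remains reliable although it is itself computed from unreliable data. It lets us charge all discarded work to the covariance errors, with a constant independent of the depth of the recursion.

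## 2. Mean-Square Optimal Linear Filter

**[C0]** The input-output process $\{(x_n,y_n)\}_{n\in\mathbb Z}$, with values in $\mathbb R^d\times\mathbb R$, is strictly stationary and ergodic, and $\mathbb E[|x_n|^2+y_n^2]<\infty$.

**[C1]** The matrix $R\doteq\mathbb E[x_nx_n^{\mathrm T}]$ satisfies $\kappa^{-1}I\preceq R\preceq I$ for a known $\kappa\ge1$.

The upper bound in C1 fixes the scale of the input. The optimal filter and the observation errors are

$$\theta^*\doteq R^{-1}\mathbb E[x_ny_n],\qquad v_n\doteq y_n-x_n^{\mathrm T}\theta^*,$$

so that $\mathbb E[x_nv_n]=0$. We write $|u|$ for the Euclidean norm and $\|u\|_A\doteq(u^{\mathrm T}Au)^{1/2}$. The excess mean-square error of a filter $\theta$ is $\|\theta-\theta^*\|_R^2$.

Momentum LMS, with gain $\mu$ and momentum $\gamma$, is

$$\theta_{n+1}=\theta_n+\mu\,x_{n+1}(y_{n+1}-x_{n+1}^{\mathrm T}\theta_n)+\gamma(\theta_n-\theta_{n-1}).\tag{1}$$

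Our method uses block versions of this recursion at several time scales, together with data-dependent restarts.

## 3. The Error of the Empirical Covariance

Define the *defect* of a positive semidefinite matrix $H$ by

$$D(H)\doteq\|R^{-1/2}HR^{-1/2}-I\|,$$

where the norm is the operator norm. This is a convex function of $H$.

Let $\lambda\ge0$, $A=R+\lambda I$, $\hat A=H+\lambda I$ and $D(H)\le D$. Then $(1-D)A\preceq\hat A\preceq(1+D)A$, and hence

$$\|(\hat A-A)u\|_{A^{-1}}\le D\,\|u\|_A,\qquad \|\hat Au\|_{A^{-1}}\le\sqrt{1+D}\,\|u\|_{\hat A}.\tag{2}$$

We divide the inputs into consecutive *blocks* of $N$ samples. Let $H_t$ be the average of $x_nx_n^{\mathrm T}$ over block $t$, and put

$$D_t\doteq D(H_t),\qquad \bar D(N)\doteq\mathbb E[D_1].$$

By the $L^1$ ergodic theorem, $\bar D(N)\to0$ as $N\to\infty$. This is our only use of ergodicity.

The function $\bar D$ is unchanged when $x_n$ is replaced by $Gx_n$ with $G$ invertible. Thus $\bar D$ is a property of the whitened input and does not depend on its conditioning.

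## 4. Nested Momentum

Fix an integer $k\ge32$, and set

$$\gamma\doteq(1-1/k)^2,\qquad \delta\doteq k^{-9},\qquad s\doteq\lceil18k\log k\rceil,\qquad q\doteq2(s+1).$$

Then $q\le40k\log k\le k^3$. Let $J$ be the least integer with $k^{2J}\ge4\kappa$. We have

$$q^J\le q\,(4\kappa)^{1/2+\varepsilon_k},\qquad \varepsilon_k\doteq\frac{\log(40\log k)}{2\log k},\tag{3}$$

and $\varepsilon_k\to0$ as $k\to\infty$.

Put $\lambda_j\doteq2k^{-2j}$ for $1\le j<J$, and $\lambda_J\doteq0$. Define $A_0\doteq2I$ and $A_j\doteq R+\lambda_jI$ for $j\ge1$. Then $A_J=R$ and

$$A_j\preceq A_{j-1}\preceq k^2A_j,\qquad 1\le j\le J.\tag{4}$$

For $j=J>1$ this follows from $\lambda_{J-1}\le k^2/(2\kappa)$. For $J=1$ it follows from $k^2\ge4\kappa$. The other cases are immediate.

The procedure $\mathrm{Solve}_j(g)$ returns an approximation $u$ of $A_j^{-1}g$ and an estimate $c$ of $\|g\|_{A_j^{-1}}$. All calls read from the same stream of blocks.

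> **Nested Momentum**
>
> $\mathrm{Solve}_0(g)$ reads and ignores one block, and returns $(g/2,\ |g|/\sqrt2)$.
>
> For $j\ge1$, $\mathrm{Solve}_j(g)$ repeats the following *attempt* until one is accepted.
>
> 1. Set $u_0=u_{-1}=0$.
> 2. For $i=0,\dots,s$, read the next $q^{j-1}$ blocks. Let $\hat A_i$ be the average of their matrices $H_t$, plus $\lambda_jI$. Compute
> $$r_i=g-\hat A_iu_i,\qquad (w_i,c_i)=\mathrm{Solve}_{j-1}(r_i),$$
> $$u_{i+1}=u_i+w_i+\gamma(u_i-u_{i-1}).$$
> 3. Put $c=\|u_s\|_{\hat A_s}$. If $c_s\le k^{-5}c$, accept and return $(u_s,c)$. Otherwise reject.

No matrix is formed, since $\hat A_iu_i$ is accumulated from the vectors $x_n(x_n^{\mathrm T}u_i)$. Each level stores a bounded number of vectors, and each step reads at least one block. The procedure therefore stores $O(dJ)$ numbers and uses $O(d)$ arithmetic operations per sample on average.

We call the output of $\mathrm{Solve}_j(g)$ *accurate* if

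$$\|u-A_j^{-1}g\|_{A_j}\le k^{-3}\|g\|_{A_j^{-1}}\qquad\text{and}\qquad c\le2\|g\|_{A_j^{-1}}.$$

Outputs at level zero are always accurate.

The next two sections are deterministic. There $\{H_t\}$ is an arbitrary sequence of positive semidefinite matrices.

## 5. Error Dynamics of One Attempt

**Lemma 1.** Consider a completed attempt at level $j\ge1$. Suppose that each of its $s+1$ averages of the $H_t$ has defect at most $\delta$, and that all its inner calls return accurate outputs. Then the attempt is accepted.

*Proof.* If $g=0$, all computed quantities vanish and the test is passed. Otherwise write $A=A_j$ and $A'=A_{j-1}$, and normalize so that $\|g\|_{A^{-1}}=1$. Put

$$e_i\doteq A'^{1/2}(u_i-A^{-1}g),\qquad B\doteq A'^{-1/2}AA'^{-1/2}.$$

By (4), the spectrum of $B$ lies in $[k^{-2},1]$, $|e_0|\le k$, and $\|u_i\|_A\le1+|e_i|$. By (2),

$$|A'^{-1/2}r_i+Be_i|\le\delta(1+|e_i|).\tag{5}$$

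Accuracy of the inner call gives $|A'^{1/2}w_i-A'^{-1/2}r_i|\le k^{-3}|A'^{-1/2}r_i|$. The errors therefore satisfy

$$e_{i+1}=\big((1+\gamma)I-B\big)e_i-\gamma e_{i-1}+\xi_i,\qquad |\xi_i|\le2\delta+2k^{-3}|e_i|.$$

Let $\rho=1-1/k$. Every eigenvalue $b$ of $B$ lies in $[(1-\rho)^2,(1+\rho)^2]$, so both roots of $z^2-(1+\gamma-b)z+\gamma$ have modulus $\rho$. Since $B$ is symmetric, the impulse response at lag $l$ has norm at most $(l+1)\rho^l$. As $e_{-1}=e_0$, we get

$$|e_i|\le(2i+1)\rho^ik+\sum_{l=0}^{i-1}(l+1)\rho^l\big(2\delta+2k^{-3}|e_{i-1-l}|\big).$$

Let $\rho_1=1-1/(2k)$, so that $\rho\le\rho_1^2$. Then

$$(2i+1)\rho^i\le4k\rho_1^i,\qquad \sum_{l\ge0}(l+1)\rho^l=k^2,\qquad \sum_{l\ge0}(l+1)\rho^l\rho_1^{-1-l}\le8k^2.$$

We claim that

$$|e_i|\le8k^2\rho_1^i+4k^2\delta.$$

Indeed, if this holds for all smaller indices, then

$$|e_i|\le(4k^2+128k)\rho_1^i+(2k^2+8k)\delta,$$

which suffices because $k\ge32$.

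The choice of $s$ gives $\rho_1^s\le\delta$, so $|e_s|\le12k^{-7}$. By (5), $\|r_s\|_{A'^{-1}}\le k^{-6}$, and accuracy of the last inner call gives $c_s\le2k^{-6}$. On the other hand,

$$c\ge\sqrt{1-\delta}\,(1-|e_s|)\ge1/2.$$

Hence $c_s\le k^{-5}c$. ∎

## 6. The Acceptance Test

The test uses $c_s$, which was produced by an inner call with its own test, and so on down to level zero. We must exclude that a few bad blocks at the bottom of this chain deceive all the levels above them.

Define the *support* of a completed attempt recursively. It consists of the blocks that the attempt reads directly and the supports of the accepted attempts of its inner calls. A call at level zero counts as an accepted attempt whose support is its single block.

Blocks spent in rejected inner attempts are excluded. Hence the support of a level-$j$ attempt has exactly $q^j$ blocks. Its *load* is the sum of $D_t$ over its support.

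**Lemma 2.** Suppose that an accepted attempt at level $j$ has input $g$, output $(u,c)$ and load at most $L$. Then

$$\|g\|_{A_j^{-1}}\le2c\sqrt{1+Lq^{1-j}}.\tag{6}$$

If $L\le\delta q^{j-2}$, the output is accurate.

*Proof.* Both statements hold for $j=0$. Let $j\ge1$ and assume (6) at level $j-1$.

The accepted attempt of the last inner call has load at most $L$. By (4), the induction hypothesis and the test,

$$\|r_s\|_{A_j^{-1}}\le k\|r_s\|_{A_{j-1}^{-1}}\le2k^{-4}c\sqrt{1+Lq^{2-j}}.\tag{7}$$

By convexity, the average used in $\hat A_s$ has defect at most $Lq^{1-j}$. Since $g=\hat A_su+r_s$, inequalities (2) and (7) give

$$\|g\|_{A_j^{-1}}\le\big(1+2k^{-4}\sqrt q\big)\,c\sqrt{1+Lq^{1-j}}.$$

This proves (6), because $q\le k^3$.

Now let $L\le\delta q^{j-2}$. The last average then has defect at most $\delta$, so $c\le\sqrt{1+\delta}\,\|u\|_{A_j}$. Using (2) and (7) again,

$$\|u-A_j^{-1}g\|_{A_j}\le\delta\|u\|_{A_j}+\|r_s\|_{A_j^{-1}}\le3k^{-4}\|u\|_{A_j}.$$

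Since $\|u\|_{A_j}\le\|g\|_{A_j^{-1}}+\|u-A_j^{-1}g\|_{A_j}$, the error is at most $4k^{-4}\|g\|_{A_j^{-1}}$. Both requirements of accuracy follow. ∎

**Lemma 3.** The load of a rejected attempt exceeds $k^{-18}$ times the size of its support.

*Proof.* Suppose that a completed attempt at level $j$ has load at most $k^{-18}q^j$. This is at most $\delta q^{j-3}$. All its inner outputs are then accurate by Lemma 2, and all its averages have defect at most $\delta$ by convexity. By Lemma 1, it is accepted. ∎

**Theorem 1: Pathwise Acceleration.** Let $\kappa^{-1}I\preceq R\preceq I$, and let $H_1,H_2,\dots$ be positive semidefinite matrices with

$$\sum_{t=1}^{2q^J}D_t\le k^{-18}q^J.\tag{8}$$

Then, for every $g$, the call $\mathrm{Solve}_J(g)$ returns after reading at most $2q^J$ blocks, and

$$\|u-R^{-1}g\|_R\le k^{-3}\|g\|_{R^{-1}}.$$

*Proof.* Suppose that $2q^J$ blocks have been read and the call has not returned. For each block, follow the chain of attempts containing it upwards, to the first one that has not been accepted. That attempt has either been rejected or is still running.

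The running attempts form a single nested chain. A running attempt at level $j$ has retained at most $q-1$ completed pieces of $q^{j-1}$ blocks each, and one unfinished piece. By induction on $j$, the unfinished piece also has at most $q^{j-1}$ retained blocks. Hence at most $q^J$ blocks are assigned to running attempts.

Every other block lies in the support of exactly one rejected attempt, because supports include only accepted inner attempts. These disjoint supports contain at least $q^J$ blocks. By Lemma 3, their total load exceeds $k^{-18}q^J$, contradicting (8).

Thus the call returns in time. Its accepted attempt has load at most $k^{-18}q^J\le\delta q^{J-2}$, so its output is accurate by Lemma 2. ∎

Condition (8) does not restrict the positions of the bad blocks. They may be consecutive, spread over many scales, or dependent on $g$.

## 7. Convergence of Nested Momentum LMS

Choose a window length $m$ that is a multiple of $N$, and an integer $W\ge1$. Divide time into *epochs* of

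$$\ell\doteq m+2Nq^J$$

samples. From now on $\theta_i$ denotes the estimate after epoch $i$, and $\Delta_i\doteq\theta_i-\theta^*$. The initial value $\theta_0$ is non-random.

> **Nested Momentum LMS, epoch $i$**
>
> 1. The candidates are $\theta_0$ and the last $W$ estimates. Over the first $m$ samples, accumulate the squared prediction error and the LMS update direction of each candidate.
> 2. Let $\phi$ be a candidate with the least squared error, and let
> $$g=\frac1m\sum_n x_n(y_n-x_n^{\mathrm T}\phi),$$
> where the sum is over the same $m$ samples.
> 3. Run $\mathrm{Solve}_J(g)$ on the remaining $2q^J$ blocks. Set $\theta_i=\phi+u$ if it returns, and $\theta_i=\phi$ otherwise.

The algorithm stores $O(d(J+W))$ numbers and uses $O(dW)$ operations per sample on average. Keeping several candidates prevents a bad epoch from erasing earlier progress.

The noise of epoch $i$ is measured by

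$$\zeta_i\doteq R^{-1}\,\frac1m\sum_n x_nv_n,$$

with the sum over its first $m$ samples. This is the leading term of the error of least squares on that window.

**Theorem 2: Acceleration for Ergodic Signals.** Assume C0 and C1. For every $M\ge1$, with probability at least $1-6k^{18}\bar D(N)$,

$$\|\Delta_M-\zeta_M\|_R\le k^{-\min(M,W)}\|\Delta_0\|_R+k^{-2}\|\zeta_M\|_R+2\sum_{r=1}^{M-1}k^{-r}\|\zeta_{M-r}\|_R.\tag{9}$$

*Proof.* Call an epoch *good* if the empirical covariance $H$ of its first $m$ inputs has defect at most $\delta$, and its remaining blocks satisfy (8). By convexity and Markov's inequality, an epoch is bad with probability at most

$$k^9\bar D(N)+2k^{18}\bar D(N)\le3k^{18}\bar D(N).$$

*One good epoch.* Let $\hat\theta=\theta^*+H^{-1}R\zeta_i$ be the least squares estimate on the window. The empirical mean squared error of $\theta$ equals $\|\theta-\hat\theta\|_H^2$ plus a constant. Therefore every candidate $\theta$ satisfies

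$$\|\phi-\hat\theta\|_R\le\sqrt{\frac{1+\delta}{1-\delta}}\;\|\theta-\hat\theta\|_R.$$

Also $g=H(\hat\theta-\phi)$. Theorem 1 and (2) give

$$\|\theta_i-\hat\theta\|_R\le\big(k^{-3}(1+\delta)+\delta\big)\|\phi-\hat\theta\|_R\le2k^{-3}\|\theta-\hat\theta\|_R.$$

Moreover, $\|\hat\theta-\theta^*-\zeta_i\|_R\le2\delta\|\zeta_i\|_R$. Thus, for every candidate $\theta$,

$$\|\Delta_i-\zeta_i\|_R\le k^{-2}\big(\|\theta-\theta^*\|_R+\|\zeta_i\|_R\big).\tag{10}$$

*Frequency of good epochs.* Whether an epoch is good depends only on its inputs. The indicators of bad epochs therefore form a stationary sequence, which extends to all integer indices.

The maximal ergodic inequality states that the running averages of a non-negative stationary sequence with mean $p$ ever exceed a level $a$ with probability at most $p/a$. Apply it backwards from $M$, with $a=1/2$. With probability at least $1-6k^{18}\bar D(N)$, at least half of the last $r$ epochs are good, simultaneously for all $r\ge1$. In particular, epoch $M$ is good.

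*Iteration.* On this event, let $M=i_0>i_1>\dots>i_{h-1}$ be the good epochs among the last $\min(M,W)$. Then $2h\ge\min(M,W)$.

The estimate $\theta_{i_{l+1}}$ is a candidate in epoch $i_l$, and $\theta_0$ is a candidate in epoch $i_{h-1}$. Iterating (10) yields

$$\|\Delta_M-\zeta_M\|_R\le k^{-2h}\|\Delta_0\|_R+k^{-2}\|\zeta_M\|_R+2\sum_{l=1}^{h-1}k^{-2l}\|\zeta_{i_l}\|_R.$$

Exactly $l$ of the last $M-i_l$ epochs are good, so $2l\ge M-i_l$. This proves (9). ∎

To turn (9) into a sample bound in the presence of noise, we use a variance condition.

**[C2]** There is a $\sigma<\infty$ such that $m\,\mathbb E\|\zeta_1\|_R^2\le\sigma^2$ for all $m\ge1$.

This holds if $\{x_nv_n\}$ has absolutely summable autocovariances. For noise-free outputs it holds with $\sigma=0$.

**Corollary: Sample Complexity.** Assume C0, C1 and C2, and let $\alpha,\eta\in(0,1)$. Choose $N$ with $6k^{18}\bar D(N)\le\eta$, and put

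$$T\doteq Nq^J,\qquad M=W=\lceil\log(1/\alpha)\rceil.$$

After $M(m+2T)$ samples, with probability at least $1-2\eta$,

$$\|\Delta_M\|_R\le\alpha\|\Delta_0\|_R+\frac{2\sigma}{\sqrt{\eta m}}.$$

The parameter $k$ can be chosen to give each of the following bounds.

1. For any $\varepsilon>0$, we have $T\le C_\varepsilon N\kappa^{1/2+\varepsilon}$, where $k$ and $C_\varepsilon$ depend only on $\varepsilon$.
2. Fix $\eta$ and the whitened input process. Uniformly over its linear images satisfying C1, we have $T\le\kappa^{1/2+o(1)}$ as $\kappa\to\infty$.
3. Suppose that $\bar D(n)\le(N_0/n)^p$ for all $n\ge N_0$, where $p>0$ and $N_0\ge1$. Then, for $\kappa\ge16$,
$$T\le N_0\,\eta^{-1/p}\sqrt\kappa\,\exp\!\big(C_p\sqrt{\log\kappa\,\log\log\kappa}\big).$$

*Proof.* The sum of $\|\zeta_M\|_R$ and the noise terms in (9) has $L^2$ norm at most $2\sigma/\sqrt m$. Markov's inequality for its square gives the error bound.

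Statement 1 follows from (3). For statement 2, note that the required $N$ depends on $k$ and $\eta$ but not on the linear image. Let $k\to\infty$ so slowly that $Nq\le\log\kappa$ for large $\kappa$, and use (3).

For statement 3, take $\log k$ of order $\sqrt{\log\kappa\log\log\kappa}$ and $N=\lceil N_0(6k^{18}/\eta)^{1/p}\rceil$ in (3). ∎

The hypothesis of statement 3 holds, for some $p$ and $N_0$, whenever the entries of $x_nx_n^{\mathrm T}$ have finite variances and polynomially decaying autocovariances. These autocovariances need not be summable.

## 8. Weak Convergence for Nested Momentum LMS

**[C3]** As $m\to\infty$, the vectors $m^{-1/2}\sum_{n=1}^mx_nv_n$ converge weakly to $\mathcal N(0,S)$.

**Theorem 3: Asymptotic Covariance.** Assume C0–C3. Let $k\to\infty$, and let the other parameters depend on $k$ so that

$$k^{18}\bar D(N)\to0,\qquad m\ge kNq^J,\qquad M\ge W\ge\log m.$$

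Then $\sqrt\ell\,\Delta_M$ converges weakly to $\mathcal N(0,R^{-1}SR^{-1})$.

*Proof.* Inequality (9) holds with probability tending to one. Multiply it by $\sqrt m$.

The initial-condition term is at most $m^{1/2-\log k}\|\Delta_0\|_R$, which tends to zero. By C2 and stationarity, the other terms have $L^2$ norm $O(\sigma/k)$. Hence $\sqrt m(\Delta_M-\zeta_M)\to0$ in probability.

Finally, $\ell/m\to1$, and $\sqrt m\,\zeta_M$ has the stated limit by C3 and stationarity. ∎

## 9. A Lower Bound for Gradient Methods

We now show that, for a fixed positive defect, the exponent must be strictly greater than $1/2$. This holds even without noise and when every window has small defect.

Start from $\theta_0=0$, and define

$$V_0\doteq\{0\},\qquad V_n\doteq V_{n-1}+\operatorname{span}\big\{x_ny_n,\ x_nx_n^{\mathrm T}u:\ u\in V_{n-1}\big\}.$$

A *single-pass gradient method* is any method whose estimate after $n$ samples lies in $V_n$. Its coefficients may be random, time-varying and data-dependent, and it may keep any number of past gradients. It does not evaluate an old sample at a new point. The class contains recursion (1) and Nested Momentum LMS.

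**Theorem 4: The Exponent Exceeds One Half.** There is an absolute constant $c_0>0$ with the following property. For every $\tau\in(0,1)$ there are arbitrarily large $\kappa$, and for each of them arbitrarily large $N$, for which some noise-free signal satisfies C0, C1 and the following.

1. The empirical covariance of every window of $N$ inputs has defect at most $\tau$.
2. With probability at least $1/2$, every $\theta\in V_n$ satisfies $|\theta-\theta^*|\ge|\theta^*|/2>0$ for all
$$n\le c_0\,\tau N\kappa^{1/2+\tau/60}.$$

The dimension of the signal grows with $\kappa$.

The proof combines the usual chain argument for gradient methods (Nesterov, 2004) with the estimate of Helson and Szegő (1960) for the angle between past and future. We include the short proof of the case we need.

*Proof.* Let $a=\tau/30$ and let $d$ be a multiple of $4$.

*A fractional energy.* For $f\in\mathbb R^d$ write $\hat f(\omega)=\sum_jf_je^{\mathrm ij\omega}$, and define

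$$\|f\|_*^2\doteq\frac1{2\pi}\int_{-\pi}^{\pi}|\hat f(\omega)|^2\,\psi(\omega)\,d\omega,\qquad \psi(\omega)\doteq|1-e^{\mathrm i\omega}|^{-2a}.$$

For $u\in\mathbb R^d$, let $f_j=u_j-u_{j-1}$ with $u_0=0$, and put $E(u)\doteq\|f\|_*^2$. Below, $C$ denotes absolute constants.

Since $\hat f=(1-e^{\mathrm i\omega})\hat u+u_de^{\mathrm i(d+1)\omega}$, we have $E(u)\le C|u|^2$. Conversely, $u_j=\sum_{l\le j}f_l$, so Parseval's identity and the Cauchy–Schwarz inequality give

$$u_j^2\le C\,E(u)\int_{-\pi}^{\pi}\min(d,\pi/|\omega|)^2\,|\omega|^{2a}\,d\omega\le Cd^{1-2a}E(u).$$

Summing over $j$ shows that $E$ has condition number at most $Cd^{2-2a}$.

*Cutting the energy.* The function $\varphi(z)=\cos(\pi a)(1-z)^{-2a}$ belongs to the Hardy space $H^1$. On the unit circle, $\varphi/\psi$ has modulus $\cos(\pi a)$ and argument in $[-\pi a,\pi a]$. Hence

$$|\psi-\varphi|\le\sin(\pi a)\,\psi.$$

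Let $f'$ and $f''$ be the restrictions of $f$ to $\{j\le t\}$ and $\{j>t\}$. The product $\hat f''\,\overline{\hat f'}$ contains only positive powers of $e^{\mathrm i\omega}$, so its integral against $\varphi$ vanishes. Subtracting that integral gives

$$|\langle f'',f'\rangle_*|\le\sin(\pi a)\,\|f'\|_*\|f''\|_*.$$

For $1\le t\le d$, put $E_t(u)\doteq\|f'\|_*^2+\|f''\|_*^2$. Then $|E-E_t|\le\sin(\pi a)E_t$. For all $t,t'$ it follows that

$$E_t\le\frac{1+\sin\pi a}{1-\sin\pi a}\,E_{t'}\le(1+\tau/4)\,E_{t'}.\tag{11}$$

*The signal.* Write $\|f''\|_*^2$ as a sum of $d-t$ squares of linear forms in $f_{t+1},\dots,f_d$. Regard these as linear forms in $u$, and call their coefficient vectors the *right* regressors. In the same way, $\|f'\|_*^2$ gives $t$ *left* regressors.

Round $t$ presents the right regressors and then the left regressors, each repeated $\nu$ times, where $\nu\ge1$ is arbitrary. Repeat the rounds $1,\dots,d$ periodically, with a uniformly distributed phase. Set $\theta^*=(1,\dots,1)^{\mathrm T}$ and $y_n=x_n^{\mathrm T}\theta^*$.

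This process is stationary and ergodic, and $u^{\mathrm T}Ru=d^{-2}\sum_tE_t(u)$. After a common rescaling of inputs and outputs, C1 holds with $\kappa=Cd^{2-2a}$.

Let $h=\lceil4/\tau\rceil$ and $N=h\nu d$. Any window of $N$ samples contains $h-1$ full rounds and is covered by $h+1$ rounds. By (11), its empirical covariance lies between

$$\frac{1-\tau/4}{1+\tau/4}\,R\qquad\text{and}\qquad(1+\tau/4)^2R.$$

This proves statement 1.

*Propagation.* Let $U_t$ be the span of the first $t$ coordinate vectors. The right regressors of round $t$ are orthogonal to both $U_{t-1}$ and $\theta^*$. Its left regressors lie in $U_t$. Therefore, if $V_n\subseteq U_{t-1}$ when round $t$ begins, then $V_n\subseteq U_t$ throughout that round. The same holds for the initial, possibly incomplete, round.

With probability $1/2$, the signal starts in a round $t\le d/2$. On this event, $V_n\subseteq U_{3d/4}$ for all $n\le\nu d^2/4$. Every vector in $U_{3d/4}$ is at distance at least $|\theta^*|/2$ from $\theta^*$. Finally, since $1/(2-2a)\ge(1+a)/2$,

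$$\frac{\nu d^2}{4}=\frac{Nd}{4h}\ge c_0\,\tau N\kappa^{1/2+\tau/60}.\qquad∎$$

Conversely, suppose that $\bar D(N)\le\tau$ with $\tau$ small. Apply Theorem 2 with $k=\lfloor(24\tau)^{-1/18}\rfloor$, $m=N$, and $M=W$ of order $\log(2\kappa)$. For noise-free signals, the Euclidean error is then more than halved with probability at least $3/4$.

Let $\beta(\tau)$ be the infimum of the exponents $\beta$ for which a single-pass gradient method achieves this within $C_{\tau,\beta}N\kappa^\beta$ samples, for all such signals in all dimensions. We have shown that

$$\frac12+\frac{\tau}{60}\ \le\ \beta(\tau)\ \le\ \frac12+O\!\left(\frac{\log\log(1/\tau)}{\log(1/\tau)}\right),\qquad \tau\to0.$$

## 10. Comparing LMS with and without Nested Momentum

Under their weak convergence assumptions, Gerencsér, Csáji and Sabanis (2018) showed that recursion (1), with $\mu/(1-\gamma)^2$ fixed, has the same small-gain covariance as plain LMS with gain $\mu/(1-\gamma)$.

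For plain LMS with gain $\mu$, that covariance is $\mu P_0$, where $RP_0+P_0R=S$. The corresponding excess error is $\mu\operatorname{tr}(S)/2$, and the mean dynamics has time constant $1/(\mu\lambda_{\min}(R))$. Their product is

$$\frac{\operatorname{tr}S}{2\lambda_{\min}(R)}.$$

For Nested Momentum LMS, the bound on the initial error shrinks by a factor $k$ per epoch of $\ell$ samples, for $W$ epochs. The excess error of the limit law in Theorem 3 is $\operatorname{tr}(R^{-1}S)/\ell$. The corresponding product is

$$\operatorname{tr}(R^{-1}S).$$

If $S=\sigma_v^2R$, the first product is at least $\sigma_v^2/2$ times the condition number, while the second equals $\sigma_v^2d$. The covariance $R^{-1}SR^{-1}$ is familiar from iterate averaging (Polyak and Juditsky, 1992). Here it is attained by a method that also has an accelerated transient, with no mixing assumption on the inputs.

The results have three limitations. The powers of $k$ are large and have not been optimized, so the bounds concern orders of growth and do not give a practical tuning. The window $N$ depends on the signal and must be at least $d$. For independent data, the bound of Jain et al. (2018) has no $\kappa^\varepsilon$ factor and can depend more favorably on the dimension.

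## 11. Summary

- Nested heavy-ball recursions with a residual test reduce the condition-number exponent of LMS adaptation to $1/2+\varepsilon$, at a cost per sample that is nearly linear in the dimension.
- Apart from known spectral bounds, the transient bound needs only stationarity, ergodicity and second moments. Temporal dependence of the inputs enters only through the window $N$.
- Under C2 and C3, the limiting covariance is that of least squares on one epoch of data.
- For single-pass gradient methods, the best dimension-free exponent tends to $1/2$ as the covariance defect tends to zero, and exceeds $1/2$ at every positive defect. Its exact dependence on the defect remains open.
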